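# On the Ambiguities of Phase Retrieval from Quadratic Phase Illuminations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine which two-dimensional images cannot be recovered from oversampled diffraction patterns with the deterministic masks $e^{id|n|^2}$. For five values of $d$, for instance any five integers, we list all ambiguities, with no restriction on the size or support of the image. They are twin images on a circle, product images on two parallel lines, and one sporadic family of vortices with twelve pixels. Four values give the same conclusion when the joint support has a centrally symmetric convex hull, and three equally spaced values never do. Two values determine every image of size at least $3\times3$ without zero pixels. As a consequence, the spectral gap used in the local analysis of projection algorithms follows from the support of the image.

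## 1 Introduction

Phase retrieval asks for a signal given the modulus of its Fourier transform. In two dimensions almost every finitely supported signal is determined up to a constant phase, a shift and a conjugate reflection [10]. Masks remove the last two ambiguities. Fannjiang [7] proved that a fixed complex image, not supported on a line, is almost surely determined by two patterns with independent random phase masks.

Li and Zhou [12] replaced random masks by the quadratic phases $e^{id|n|^2}$, which arise in Fresnel diffraction. Their arguments for uniqueness, and for the spectral gap behind the local convergence of RAAR, assume that the masked $z$-transform has no unwanted factors. They therefore concern generic images. Since the masks are now fixed, one can ask more: *exactly which images are not determined, and does a number of patterns independent of the image size determine all the others?*

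The closest results concern continuous signals. Jaming [11] proved uniqueness from few Fresnel patterns in special classes, such as pulse trains and finite Hermite expansions. Fang and Hou [6] showed that no finite set of distances suffices on $L^2(\mathbb R)$. In the plane, rotationally symmetric vortices of opposite charge have equal intensity at all distances [9, 14], and the role of vortices in reconstruction from several planes is discussed in [1]. For discrete images, twin images under particular Fresnel masks were found in ptychography [4]. We know of no earlier classification for discrete images.

We give such a classification for five patterns (Theorem 1). Although a lattice has no continuous rotations, one family of vortices survives on it. We also prove uniqueness from two patterns under a condition on six pixels (Theorem 2).

The proof starts from the extreme diagonal of a matrix of low rank, as in [5]. Arguments with corner pixels are classical in phase retrieval [8], and rectangles are the familiar resonances of the periodic Schrödinger equation (see [2]). Here we attach a rectangle to each direction of the plane and follow it as the direction turns.

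Section 2 fixes the measurements and constructs the rectangle. Section 3 states the results, and Section 4 proves the classification. Section 5 gives examples, and Section 6 concludes.

## 2 Measurement setup and some preliminaries

### 2.1 Oversampled diffraction patterns

An *image* is a finitely supported complex function on $\mathbb Z^2$. It is convenient to allow supports in $\mathbb Q^2$. Write $z^n=e^{in\cdot\theta}$ for $\theta\in\mathbb R^2$, and call a finite combination of the $z^n$, $n\in\mathbb Q^2$, a polynomial. For an image $x$ put
$$X_d=\sum_n x(n)e^{id|n|^2}z^n,\qquad X=X_0,\qquad \overline X=\sum_n\overline{x(n)}z^{-n}.$$
The *pattern* at $d$ is $|X_d|$. If $x$ is supported in the box $\mathcal N=\{0,\dots,N_1\}\times\{0,\dots,N_2\}$, the pattern is determined by its samples on the DFT grid of size $(2N_1+1)\times(2N_2+1)$.

For a finite set $T\subset\mathbb R$ let $E(\omega)=(e^{id\omega})_{d\in T}\in\mathbb C^T$.

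**Definition 1.** $T$ is *admissible* if any $|T|$ vectors $E(\omega)$ with distinct rational $\omega$ are linearly independent.

An arithmetic progression with step outside $\pi\mathbb Q$ is admissible, by Vandermonde's determinant. Every finite set of real algebraic numbers is admissible too. Indeed, the determinant is $\sum_\pi\pm\exp(i\sum_j d_j\omega_{\pi(j)})$, and the largest of the sums $\sum_jd_j\omega_{\pi(j)}$ occurs only once. It is nonzero by the Lindemann–Weierstrass theorem, which says that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Throughout, $T$ is admissible and $|T|\ge2$.

**Definition 2.** Linearly independent images $x,y$ form an *ambiguous pair* if $|X_d|=|Y_d|$ for all $d\in T$.

Translating an image by $c$ translates its pattern at $d$ by $-2dc$. Hence a common rational translation preserves ambiguous pairs.

### 2.2 Some preliminaries

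Fix an ambiguous pair and let $S=\operatorname{supp}x\cup\operatorname{supp}y$. The $\mathbb C^2$-valued polynomials $f=(X,Y)$ and $g=(\overline Y,\overline X)$ have supports $S$ and $-S$. Denote their coefficients by $f(n),g(n)$, and the determinant on $\mathbb C^2$ by $[\cdot,\cdot]$. Equality of the patterns reads
$$\Big[\sum_n f(n)E(|n|^2)z^n,\ \sum_n g(n)E(-|n|^2)z^n\Big]=0,\tag{1}$$
with coordinatewise multiplication in $\mathbb C^T$. This is unaffected by a change of basis of $\mathbb C^2$ or by scaling $g$.

For a unit vector $\ell$, the *height* of $n$ is $\ell\cdot n$. The *face* of a polynomial is the sum of its highest terms. We call $\ell$ *generic* if it is orthogonal to no nonzero rational vector. The face is then a single *leading term*, and the nonzero members of a two-dimensional space of polynomials have exactly two leading exponents.

**Lemma 1.** *Let $\ell$ be generic. After a translation of the pair, the spaces $\operatorname{span}(X,Y)$ and $\operatorname{span}(\overline X,\overline Y)$ have the same leading exponents $a,b$, and $|a|=|b|$. The vectors $f(a),f(b)$ form a basis of $\mathbb C^2$. Let $f_a,f_b$ and $g_a,g_b$ be the components of $f$ and $g$ in this basis. After scaling $g$, both $f_j$ and $g_j$ have leading term $z^j$, for $j\in\{a,b\}$.*

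*Proof.* Take a basis in which the components of $f$ have distinct leading exponents $a,b$. Let $a',b'$ be those of $g$. The leading terms of (1) give
$$a+b'=b+a',\qquad |a|^2-|b'|^2=|b|^2-|a'|^2 .$$
A translation moves the supports of $f$ and $g$ in opposite directions, so we can arrange $a'=a$. Then $b'=b$ and $|a|=|b|$.

The matrix with columns $f(a),f(b)$ is triangular with nonzero diagonal, so these vectors form a basis. Since $f_a(b)=f_b(a)=0$, the leading term of $f_j$ is $z^j$. By (1), the leading exponents of $g_a,g_b$ differ by $a-b$, so they are $a,b$, and the leading coefficients are equal. ∎

Thus $\pm a,\pm b\in S$ are the vertices of a rectangle, possibly degenerate. Its centre is the point that was moved to the origin. It depends only on the order of $S$ by height, and it is the same for $\ell$ and $-\ell$. The highest and lowest points of $S$ are two of its opposite vertices.

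Define
$$H(n,n')=x(n)\overline{x(n')}-y(n)\overline{y(n')},\qquad D=\operatorname{conv}\{n-n':H(n,n')\neq0\}.$$
The Hermitian matrix $H$ has rank two and signature $(1,1)$, and its rows indexed by $S$ are nonzero. Also $D=-D$. Since $H(n,n')$ is a fixed multiple of $f_a(n)g_b(-n')-f_b(n)g_a(-n')$, the highest vertex of $D$ is
$$k=a+b .$$
If the rectangle is degenerate, then $k=0$ and $D=\{0\}$. In that case $H$ is diagonal and $|S|=2$.

## 3 Uniqueness from finitely many patterns

### 3.1 The classification

Let $J$ be the counterclockwise rotation by $\pi/2$. The main result is the following, and its proof is given in Section 4.

**Theorem 1.** *Let $T$ be admissible and $|T|\ge5$. Linearly independent images $x,y$ form an ambiguous pair if and only if one of the following holds, after a common rational translation and multiplication of $y$ by a unimodular constant.*

1. *(Circle.) The image $x$ is supported on a circle centred at the origin, and $Y=\overline X$.*
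2. *(Two lines.) For some $v\neq0$ and some polynomial $W$ supported on $v^\perp$,*
$$X=(\alpha z^v+\beta z^{-v})W,\qquad Y=(\bar\beta z^v+\bar\alpha z^{-v})W.$$
3. *(Vortex.) For some $u\ne0$, with $s_1=u\cdot\theta+c_1$ and $s_2=Ju\cdot\theta+c_2$,*
$$X=(\kappa+\cos s_1\cos s_2)(\alpha\sin s_1+\beta\sin s_2),$$
$$Y=(\kappa+\cos s_1\cos s_2)(\bar\alpha\sin s_1+\bar\beta\sin s_2).$$

*Here $u,v\in\mathbb Q^2$, $\alpha,\beta,\kappa\in\mathbb C$ and $c_1,c_2\in\mathbb R$. The same holds for $|T|=4$ if $\operatorname{conv}S$ is centrally symmetric.*

All three families have equal patterns for every real $d$. In case 1 the mask is constant on the support. In case 2 it replaces $W$ by $e^{id|v|^2}W_d$. In case 3 the exponents of $\cos s_1\cos s_2\sin s_j$ all have squared length $5|u|^2$, so the mask replaces the common factor by
$$e^{id|u|^2}\kappa+e^{5id|u|^2}\cos s_1\cos s_2 .$$

In particular, five patterns determine every image with more than twelve nonzero pixels that do not lie on one circle or on two parallel lines.

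### 3.2 Two patterns

**Theorem 2.** *Let $d_1-d_2\notin\pi\mathbb Q$. Let $x$ be supported in $\mathcal N$. Suppose that $x$ is nonzero at the four corners, at one more point of a horizontal side, and at one more point of a vertical side. Then the patterns at $d_1,d_2$ determine $x$, up to a constant phase, among the images supported in $\mathcal N$.*

*Proof.* Suppose $x,y$ is an ambiguous pair. For generic $\ell$, the highest and lowest points of $S$ are opposite corners. The rectangle of $\ell$ is therefore inscribed in the circumcircle of the box, and so it is the box itself. Hence every vertex of $D$ is $(\pm N_1,0)$ or $(0,\pm N_2)$.

By symmetry, suppose that $(N_1,0)$ is a vertex. For generic $\ell$ near $(1,0)$, the exponents $a,b$ are then the two right corners, say $a$ the lower one. If $\ell$ is slightly above $(1,0)$, all other points of the right side are higher than $a$, so $f_a$ vanishes there. Taking $\ell$ slightly below $(1,0)$ shows that $f_b$ vanishes on this side except at $b$. Thus $f=0$ between the two corners. The directions near $(-1,0)$ give the same on the left side, contrary to the hypothesis. ∎

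### 3.3 The spectral gap

Let $A$ be the isometry that stacks the oversampled masked DFTs on $\mathcal N$, for $d\in T$. Assume that $Ax$ has no zero entry, and put $\Omega=\operatorname{diag}(Ax/|Ax|)$. The local convergence theorems in [3, 12] rest on the condition
$$\max\{\|\operatorname{Im}(\Omega^*Ah)\|:\ \|h\|=1,\ \operatorname{Re}\langle h,ix\rangle=0\}<1.\tag{2}$$

**Corollary 1.** *Condition (2) holds under the hypotheses of Theorem 2. For $|T|\ge5$, it holds whenever $\operatorname{supp}x$ has more than twelve points and lies neither on a circle nor on two parallel lines.*

*Proof.* If the maximum is $1$, a maximizer satisfies $\operatorname{Re}(\Omega^*Ah)=0$, and it follows that $h\notin\mathbb Cx$. Then $x+\epsilon h,\ x-\epsilon h$ is an ambiguous pair for every real $\epsilon\neq0$. For small $\epsilon$ their supports contain that of $x$. This contradicts Theorem 2 or Theorem 1. ∎

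## 4 The polygon $D$ and the proof of Theorem 1

**Lemma 2.** *If $D$ lies in a line, the pair is of type 1 or 2.*

*Proof.* Suppose $H=\xi\xi^*-\eta\eta^*$. The matrix taking $(\xi,\eta)$ to $(x,y)$ belongs to $U(1,1)$, so
$$x=\alpha\xi+\beta\eta,\qquad y=\zeta(\bar\beta\xi+\bar\alpha\eta),\qquad|\zeta|=1.\tag{3}$$

First let $S$ be collinear. The rectangles are degenerate, so $|S|=2$ and $H$ is diagonal, with trace zero. Centre $S$ at the origin. Then (3) gives $Y=\zeta\overline X$.

Otherwise $H$ is block diagonal along the translates of the line $L\supset D$, with at least two nonzero blocks. Hence $H=\xi\xi^*-\eta\eta^*$, with $\xi,\eta$ supported on two different translates. After a translation their polynomials are $z^vW$ and $z^{-v}W'$, where $v\perp L$ and $W,W'$ are supported on $L$. The polynomials $W,W'$ have equal patterns.

If they are proportional, adjust the phase of $\eta$ so that $W'=W$. Then (3) gives type 2. If not, the collinear case lets us arrange that $W$ is supported on two points $\pm v'$ and $W'=\overline W$. Then (3) gives $Y=\zeta\overline X$ with support in $\{\pm v\pm v'\}$, which is type 1. ∎

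From now on $D$ has interior points and $|T|\ge4$.

### 4.1 The sides of $D$

Put $\phi(\ell)=\max_{n\in D}\ell\cdot n>0$ and $2R=\operatorname{diam}S$. Label the leading exponents so that
$$b-a=tJk,\qquad t>0.$$
The number $t$ is rational. With the centre of the current rectangle at the origin, set
$$\omega(n)=|n|^2-R^2,\qquad \mathbf f=\sum_n f(n)E(\omega(n))z^n,\qquad \mathbf g=\sum_n g(n)E(-\omega(n))z^n .$$
Equation (1) becomes $\mathbf f_a\mathbf g_b=\mathbf f_b\mathbf g_a$.

We turn $\ell$ counterclockwise. At any direction $\ell$, let $a,b$ and the basis be those of the generic directions just before $\ell$. Write
$$e=J\ell,\qquad w^s=z^{se},\qquad \sigma_j=-2j\cdot e\quad(j=a,b).$$
Then $j+\sigma_je$ is the mirror image of $j$ in the line $\mathbb R\ell$, and $\sigma_a-\sigma_b=2t\phi(\ell)>0$.

**Lemma 3.** *For every generic direction $|a|=|b|=R$. At every direction one of the following holds.*

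(a) *The faces of $f_j$ and $g_j$ both equal $z^jB_j$, where $B_j=1+\gamma_jw^{\sigma_j}$ and $\gamma_j=0$ unless $\sigma_j>0$. Across $\ell$ the centre stays fixed, and $j$ is reflected exactly when $\gamma_j\ne0$.*

(b) *We have $\sigma_a=3\sigma_b>0$. Put $\sigma=\sigma_b$. Up to exchanging $f$ and $g$, the faces of $f_b,g_b,f_a,g_a$ are*
$$z^b(1+\gamma w^{2\sigma}),\qquad z^b,\qquad z^a(1-\gamma^2w^{4\sigma}),\qquad z^a(1-\gamma w^{2\sigma}),\qquad\gamma\ne0 .$$
*Across $\ell$ the centre moves by $\pm\sigma e$, both $a$ and $b$ are reflected, and $k$ changes by $4\sigma e$.*

*Proof.* For $\ell$ near the direction of a diameter of $S$, the highest and lowest points are the ends of that diameter, so $|a|=R$. Both (a) and (b) preserve this equality. We may therefore assume it just before $\ell$.

Let $z^jF_j(w)$ and $z^jG_j(w)$ be the faces of $\mathbf f_j$ and $\mathbf g_j$. They have constant term $1$, and $F_aG_b=F_bG_a$. The points $j+(\deg F_j)e$ and $-j-(\deg G_j)e$ lie in $S$, so their distance is at most $2R$. This gives
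$$\deg F_j+\deg G_j\le\max(0,2\sigma_j).\tag{4}$$

Let $B_j$ consist of the constant term of $G_j$ and, if $\sigma_j>0$, its term of degree $\sigma_j$. These terms do not depend on $d$, because $\omega(j+se)=s(s-\sigma_j)$.

Suppose $F_j=G_j=B_j$ for both $j$. Just after $\ell$, the leading exponent of $f_j$ and $g_j$ is $j+(\deg B_j)e$. These two exponents are distinct. Otherwise $a,b$ would be mirror images, with $\sigma_b<0$, and then $\gamma_b=0$ and $\gamma_a=f_a(b)=0$. So (a) holds.

In the remaining case, let $s$ be the least degree occurring in the differences $F_j-B_j$ and $G_j-B_j$. Write their coefficients in that degree as $p_jE(\omega_j)$ and $q_jE(-\omega_j)$, where $\omega_j=s(s-\sigma_j)$. Note that $q_j=0$ if $\omega_j=0$. Comparing the coefficients of $w^s$ gives
$$p_aE(\omega_a)-q_aE(-\omega_a)=p_bE(\omega_b)-q_bE(-\omega_b).$$
By admissibility neither side is zero, and $\omega_a=\pm\omega_b$. As $\sigma_a\neq\sigma_b$, we get
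$$s=\tfrac12(\sigma_a+\sigma_b),\qquad p_a=-q_b,\qquad q_a=-p_b.$$

Exchanging $f$ with $g$ and $T$ with $-T$ if necessary, assume $p_b\ne0$. Then $\deg F_b\ge s$ and $\deg G_a\ge s$, and (4) gives $\sigma_b>0$. Adding the two inequalities (4) yields $2(\deg F_b+\deg G_a)\le4s$, so equality holds throughout. Hence $\deg F_b=\deg G_a=s$ and
$$\deg G_b=2\sigma_b-s<\sigma_b<s.$$
Since $G_b$ agrees with $B_b$ below degree $s$, we have $G_b=B_b=1$. Thus $s=2\sigma_b$ and $\sigma_a=3\sigma_b$, and the faces are those in (b).

The new leading exponents are $b+2\sigma e,\ a+4\sigma e$ for $f$, and $b,\ a+2\sigma e$ for $g$. Moving the origin to $\sigma e$ turns both pairs into $b+\sigma e,\ a+3\sigma e$, which are the mirror images. ∎

The vector $k$ changes exactly at the normals of the sides of $D$. Denote the change by $\Delta k$. Call a side *fixed* in case (a) and *shifting* in case (b). If both $a$ and $b$ are reflected, then $t$ and $|k|$ are preserved, and $k$ turns through the angle
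$$2\arctan\Big(t\,\frac{\sigma_a+\sigma_b}{\sigma_a-\sigma_b}\Big).\tag{5}$$

### 4.2 The first deviation from a twin pair

Let $I$ be the open arc between the normals of two consecutive shifting sides, or the whole circle if there are none. On $I$ the centre is constant, and we place it at the origin. By Lemma 3(a), one scaling of $g$ serves on all of $I$. Put $U=\mathbf f-\mathbf g$.

The coefficient of $z^n$ in a component of $U$ lies in $V(n)=\operatorname{span}\{E(\omega(n)),E(-\omega(n))\}$. By admissibility,
$$V(n)\cap V(n')=\{0\}\quad\text{unless }\omega(n)=\pm\omega(n').\tag{6}$$
If $\omega(n)\neq0$, this coefficient vanishes only when the corresponding coefficients of $f$ and $g$ both vanish. So if $U=0$, then $S$ lies on the circle and $(X,Y)$ is a multiple of $(\overline Y,\overline X)$. The pair is then of type 1. Assume $U\ne0$.

For each $d$ we have $U=(\Theta_d-1)\mathbf g$ with a scalar rational function $\Theta_d$. Hence
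$$\nu(\ell)=(\text{height of the face of }g_j)-(\text{height of the face of }U_j)$$
depends neither on the component nor on the basis. It is continuous, and it is positive on $I$ by Lemma 3(a).

For generic $\ell\in I$, the identity $U_a\mathbf g_b=U_b\mathbf g_a$ shows that $U_a,U_b$ have leading exponents $a+\delta,\ b+\delta$, with equal coefficients. Here $\nu=-\ell\cdot\delta$. By (6), $\omega(a+\delta)=\pm\omega(b+\delta)$. The two signs give, respectively,
$$\delta\parallel k\qquad\text{or}\qquad\delta\cdot(k+\delta)=0.\tag{7}$$

At any $\ell\in I$, take $\delta$ from just before $\ell$ and write the face of $U_j$ as $z^{j+\delta}Q_j(w)$. Let $Q_j[s]$ be the coefficient of $w^s$. Then $Q_a[0]=Q_b[0]\ne0$, and the jump $\Delta\delta$ across $\ell$ satisfies
$$Q_aB_b=Q_bB_a,\qquad \Delta\delta=(\deg Q_j-\deg B_j)e .\tag{8}$$

**Lemma 4.** *Suppose that $\delta\parallel k$ just before and just after a fixed side. Then both $a$ and $b$ are reflected, $\sigma_a=2\sigma_b$, and $\delta=-k/3$.*

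*Proof.* On both sides $\delta=-ck$, with $c=\nu(\ell)/\phi(\ell)>0$. By (8),
$$0\le\deg Q_j=\deg B_j-c(\deg B_a+\deg B_b).$$
Hence $\gamma_a\gamma_b\neq0$, $c<1/2$ and $\deg Q_j<\sigma_j$. The coefficients of $w^{\sigma_b}$ and $w^{\sigma_a}$ in (8) give
$$Q_a[\sigma_b]=-\gamma_bQ_a[0],\qquad \gamma_bQ_a[\sigma_a-\sigma_b]=\gamma_aQ_a[0].$$

The ends of the face of $U_a$ are $a+\delta$ and its mirror image. There $\omega=-c(1-c)|k|^2<0$, and between them $\omega$ is strictly smaller. By (6), a nonzero multiple of $Q_a[0]$ can occur only at an end. Therefore $\sigma_b=\sigma_a-\sigma_b=\deg Q_a$, which also gives $c=1/3$. ∎

We call such a side *special*. By (5), $k$ turns through $2\arctan3t$ at a special side, and through $2\arctan2t$ at a shifting side. We shall use that the only rational values of $\tan(r\pi)$, $r\in\mathbb Q$, are $0$ and $\pm1$ [13].

### 4.3 The vortex family

**Proposition 1.** *If $D$ has no shifting side, the pair is of type 1 or 3.*

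*Proof.* We may assume $U\ne0$.

*Step 1: $D$ is a square.* Every vertex of $\operatorname{conv}S$ lies on the circle $|n|=R$, so $\omega\le0$ on $S\cup(-S)$. Thus $\omega(a+\delta)=\pm\omega(b+\delta)$ forces equality, and $\delta\parallel k$ for all generic $\ell$. Every side is special. So $t$ is constant, $D$ is a regular polygon, and $\arctan3t$ is a rational multiple of $\pi$. Hence $t=1/3$ and $D$ is a square.

Write its vertices as $3(\pm u\pm v)$ with $v=Ju$, and use coordinates in the basis $u,v$. For $\ell$ in the first quadrant,
$$a=(2,1),\qquad b=(1,2),\qquad\delta=(-1,-1).$$
The other quadrants follow by rotation. Consequently $U$ is supported in the diamond $|n_1|+|n_2|\le1$. Outside the diamond, $f$ and $g$ coincide and are supported on
$$K=\{(\pm2,\pm1),(\pm1,\pm2)\}.$$

*Step 2: $S$ has twelve points.* Use the basis of the first quadrant, and measure heights and lengths in these coordinates, with $\ell$ along $v$.

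The face of $g_b$ has height $2$ and length $2$, and the other terms of $g_b$ have height at most $1$. The faces of $U_b$ and $U_a$ have heights $1$ and $0$. The face of $g_a$ has height $1$ and length $4$. Its other terms have height at most $0$, because every exponent of $g_a$ in the diamond is also an exponent of $U_a$.

For $0<\epsilon<1$, the part of $U_a\mathbf g_b=U_b\mathbf g_a$ of height $2-\epsilon$ therefore reads
$$(\text{row of }U_a\text{ at height }-\epsilon)\,(\text{face of }g_b)=(\text{row of }U_b\text{ at height }1-\epsilon)\,(\text{face of }g_a).$$
A nonzero row on the right forces the row on the left to have length at least $2$. This is impossible in the diamond. So $U$ has no exponent with $0<n_2<1$. By rotation, $\operatorname{supp}U\subset\{0,\pm u,\pm v\}$.

For $n\in K$, the coefficient of $z^n$ in $[U,\mathbf g]=0$ is $[U(0),f(n)]$. Since $f(2,1)$ and $f(1,2)$ are independent, $U(0)=0$. Thus
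$$f=F+\Phi,\qquad g=F+\Psi,$$
where $F$ is supported on $K$, and $\Phi,\Psi$ are nonzero and supported on $\{\pm u,\pm v\}$. The equation $[\mathbf f,\mathbf g]=0$ involves only $E(0)$ and $E(\pm4|u|^2)$. Separating these gives $[\Phi,F]=0$.

*Step 3: factorization.* Let $\chi$ be supported on $\{\pm u,\pm v\}$ with $[\chi,F]=0$. The coefficients at $(3,1)$, $(1,3)$ and $(2,2)$ show that
$$\chi(1,0)=\lambda F(2,1),\qquad\chi(0,1)=\lambda F(1,2)$$
for a single scalar $\lambda$. The same holds in each quadrant. So if one coefficient of $\chi$ vanishes, all do. It follows that every such $\chi$ is a multiple of $\Phi$.

It also follows that there is a polynomial $P=\sum P_{\pm\pm}z^{\pm u\pm v}$, with four nonzero coefficients, such that $P\Phi=F$ on $K$. Applying the preceding paragraph to $\chi=P\Phi-F$ gives $P\Phi-F=\rho\Phi$ for some scalar $\rho$. Let $p_1,p_2,p_3,p_4$ be the coefficients of $\Phi$ at $u,v,-u,-v$. Then
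$$P_{++}p_3+P_{-+}p_1=\rho p_2,\qquad P_{+-}p_3+P_{--}p_1=\rho p_4,\qquad P_{++}p_4+P_{+-}p_2=\rho p_1 .$$

The vectors $p_1,p_2$ are independent. If $\rho\neq0$, so are $p_1,p_3$. Substituting the first two equations in the third and comparing coefficients of $p_3$ then gives $2P_{++}P_{+-}=0$, which is false. Hence $\rho=0$. With $\gamma=P_{-+}/P_{++}$ and $\gamma'=P_{+-}/P_{++}$, we obtain $f=(P+1)\Phi$, where
$$P=P_{++}(z^u+\gamma z^{-u})(z^v+\gamma'z^{-v}),\qquad \Phi=p_1\xi+p_2\xi',$$
$$\xi=z^u-\gamma z^{-u},\qquad \xi'=z^v-\gamma'z^{-v}.$$

*Step 4: the parameters.* The mask changes $f$ into a constant multiple of $(P+e^{-4id|u|^2})\Phi$. So the two components of $\Phi$ in the standard basis have equal modulus. This is an identity
$$C_1|\xi|^2+C_2|\xi'|^2+\operatorname{Re}(C_3\xi\overline{\xi'})=0,$$
whose coefficients are not all zero, since $p_1,p_2$ are independent. The exponents $2u$ and $2v$ give $C_1=C_2=0$.

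As $\xi,\xi'$ depend on independent variables, each must take its values on a real line. Thus $|\gamma|=|\gamma'|=1$. Up to constants, $\xi,\xi'$ are then $\sin s_1,\sin s_2$, and $P$ is $\cos s_1\cos s_2$. Finally, two nonproportional combinations of $\sin s_1,\sin s_2$ with equal modulus are complex conjugates, up to a unimodular constant. This is type 3. ∎

### 4.4 Exclusion of shifting sides

**Proposition 2.** *If $|T|\ge5$, then $D$ has no shifting side.*

*Proof.* Suppose it has one. After a half-turn of $\ell$ the centre returns to its position. At a shifting side it moves by $\pm\Delta k/4$. So over the shifting sides met in a half-turn,
$$\sum\pm\Delta k=0.\tag{9}$$
These vectors are pairwise nonparallel, so their number $m$ is at least $3$.

Let $I$ begin at a shifting side with normal $\ell_0$, and let $\delta_0=-\Delta k/2$ for this side. We may assume that no exchange is needed in Lemma 3(b). Otherwise we replace $(X,Y,T)$ by $(\overline Y,\overline X,-T)$.

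Now use the centre, labels and basis that follow $\ell_0$. The reflection interchanges the two labels. The change of basis only rescales the components and adds a multiple of the lower one to the higher one. So the faces of $f_a,g_a,f_b,g_b$ at $\ell_0$ have supports
$$\{a,a+\delta_0\},\qquad\{a\},\qquad\{b,b+2\delta_0\},\qquad\{b,b+\delta_0\}.$$
Moreover,
$$|2b+3\delta_0|=2R,\qquad k+\delta_0=\frac{k-2tJk}{1+4t^2}.\tag{10}$$

The coefficient of $z^{a+\delta_0}$ in $U_a$ is a nonzero multiple of $E(\omega_0)$, where $\omega_0=\omega(a+\delta_0)$. Hence $\delta=\delta_0$ just after $\ell_0$, and $\nu(\ell)\le-\ell\cdot\delta_0$ up to the next side.

Over the sides met in a half-turn we have $2\phi(\ell)=\sum|\ell\cdot\Delta k|$. Combining this with (9) gives, for every $\ell$,
$$2\phi(\ell)\ge4|\ell\cdot\delta_0|+\sum_{\text{fixed sides}}|\ell\cdot\Delta k|.\tag{11}$$

*Step 1: three branches.* Write $k=k_ee+\phi\ell$ and $\delta=\tau e-\nu\ell$. As long as $0<\nu<\phi$, condition (7) leaves three values $\tau_-<\tau_0<\tau_+$ for $\tau$:
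$$\tau_0=-\frac{\nu k_e}{\phi},\qquad\tau_\pm=-\frac{k_e}2\pm\sqrt{\frac{k_e^2}4+\nu(\phi-\nu)} .$$
Each is strictly decreasing in $k_e$. We say that $\delta$ is on the branch $-$, $0$ or $+$. The angular derivative of $\nu/\phi$ is $(\tau_0-\tau)/\phi$, so $\nu/\phi$ increases only on the branch $-$.

By (8), the jump of $\tau$ at any direction is at least $-\min_j\deg B_j$. There are three cases.

- If nothing is reflected, the branch cannot decrease.
- If one vertex is reflected, $k_e$ increases and $\tau$ does not decrease. The branch strictly increases.
- If both are reflected, $k_e$ jumps from $-h$ to $h=(\sigma_a+\sigma_b)/2$. Then $\tau_\pm$ jump by $-h$, while $\tau$ jumps by at least $-\sigma_b>-h$.

Thus the branch never decreases. It is not $+$ just before a fixed side, and it is not $-$ just after one.

The arc $I$ starts on the branch $-$. This branch lasts on an initial arc containing no side normal. There $\tau$ cannot jump, so $\delta=\delta_0$, and $\nu\le\phi/2$ by (11). Afterwards $\nu/\phi$ does not increase. So $\nu\le\phi/2$ throughout $I$, and the above statements hold on all of $I$.

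*Step 2: the branch $-$ cannot reach a fixed side.* Suppose that the first side after $\ell_0$ is fixed, with normal $\ell$, and that $\delta=\delta_0$ just before it. Use coordinates along $(e,\ell)$, with the unit of length chosen so that $\phi(\ell)=1$. Write $k=(-p,1)$. Then $\sigma_a=p+t$, $\sigma_b=p-t$ and $a-b=-t(1,p)$. By (10) and (11),
$$\delta_0=(-2t\mu,\ \mu-1),\qquad \mu=\frac{1-2pt}{1+4t^2}\ge\frac12 .\tag{12}$$
Since $\delta_0\cdot(k+\delta_0)=0$, we have $\omega(b+\delta_0)=-\omega_0$, and
$$\omega_0=(a-b)\cdot\delta_0=t\big(2t\mu+p(1-\mu)\big)=\frac{2t^2|k|^2}{1+4t^2}>0 .$$

Let $s$ be the smallest $\sigma_j$ with $\gamma_j\ne0$. By (8), $Q_a[s]-Q_b[s]$ is a nonzero multiple of $E(\omega_0)$. Put $\omega_j=\omega(j+\delta_0+se)$, so that
$$\omega_a=\omega_0+s(s-\sigma_a-4t\mu),\qquad\omega_b=-\omega_0+s(s-\sigma_b-4t\mu).$$
Because $|T|\ge5$, admissibility forces $\omega_0\in\{\pm\omega_a,\pm\omega_b\}$. This is the only use of the fifth pattern.

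*Case $s=\sigma_a$.* Only $a$ is reflected. Here $\omega_a<\omega_0$ and $\omega_b=-\omega_0+2ts(1-2\mu)\le-\omega_0$. So either $\omega_a=-\omega_0$ or $\mu=1/2$.

The first equation reduces to $p(3\mu-1)=0$, so $p=0$. Then $a+\sigma_ae=b$ and $\gamma_a=f_a(b)=0$, a contradiction.

If $\mu=1/2$, then (11) shows that this side and its opposite are the only fixed sides. Shifting sides preserve $|k|$, and so does a half-turn. Hence this side preserves $|k|$. It sends $(-p,1)$ to $(t,1)$, and $p+t>0$, so $p=t$. Now (12) gives $8t^2=1$, which is impossible for rational $t$.

*Case $s=\sigma_b$.* Here $p>t$, $\omega_a<\omega_0$ and $\omega_b<-\omega_0$. So $\omega_a=-\omega_0$, and the vector $E(\omega_0)$ must come from a nonzero coefficient of $g_a$ at $n=a+\delta_0+se$. Thus $-n\in S$ and $|n|=|b+\delta_0|$. The equation $\omega_a=-\omega_0$ reduces to $3\mu p=t(1+4\mu)$, whence $p\le2t$.

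Put $r=n-(b+\delta_0)=(p-2t,-pt)$. Using $|n|=|b+\delta_0|$ and (10), we find
$$\begin{aligned}|n+b+2\delta_0|^2-4R^2&=2r\cdot\delta_0-|r|^2\\&=(2t-p)(4t\mu-2t+p)+pt\big(2(1-\mu)-pt\big).\end{aligned}$$
The first product is nonnegative. The second is positive, since (12) gives $1-\mu>2pt$. So the points $-n$ and $b+2\delta_0$ of $S$ are more than $2R$ apart, a contradiction.

*Step 3: the polygon cannot close.* Steps 1 and 2 apply to every arc $I$. They show that $\delta\parallel k$ just before every fixed side. Reflecting the pair in a coordinate axis reverses the sense of rotation, so $\delta\parallel k$ just after every fixed side as well.

By Lemma 4, all fixed sides are special, and hence $t$ is constant. If a half-turn meets $m'$ of them, then
$$m\arctan2t+m'\arctan3t=\pi/2,\qquad m\ge3.\tag{13}$$
If $m'=0$, then $2t=\tan(\pi/2m)$ is irrational, a contradiction.

If $m'\ge1$, some shifting side is followed directly by a special side. In the coordinates of Step 2, that side has $p=3t$. The bound $\nu\le-\ell\cdot\delta_0$ then becomes
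$$\frac13\le\frac{10t^2}{1+4t^2}.$$
Hence $26t^2\ge1$. The left side of (13) is then at least $3\arctan0.39+\arctan0.58>1.62>\pi/2$. This contradiction completes the proof. ∎

*Proof of Theorem 1.* Sufficiency was checked in Section 3.1. For $|T|\ge5$, necessity follows from Lemma 2 and Propositions 1 and 2. If $\operatorname{conv}S$ is centrally symmetric, the midpoint of its highest and lowest points does not depend on $\ell$. There is then no shifting side, so Proposition 2 is not needed and $|T|=4$ suffices. ∎

## 5 Examples

### 5.1 The smallest vortex

Take $u=(\tfrac12,\tfrac12)$ in type 3. For every $\kappa\in\mathbb C$, the image
$$x=\begin{pmatrix}0&1&i&0\\1&\kappa&i\kappa&i\\-i&-i\kappa&-\kappa&-1\\0&-i&-1&0\end{pmatrix}$$
and its transpose have the same pattern for every $d$. For $\kappa=1$ this is a four-step spiral phase plate. It also shows that the condition on the corners in Theorem 2 cannot be dropped.

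### 5.2 Three equally spaced patterns do not suffice

Fix any $d$, and put $\xi=z^{(1,0)}$ and $\eta=z^{(0,1)}$. Let
$$X=\eta^3(\xi^2-2\cos4d+\xi^{-2})+\eta^2(\xi^3-\xi-\xi^{-1}+\xi^{-3}),$$
and obtain $Y$ by replacing $\eta$ with $\eta^{-1}$. Then $Y=\overline X$, so the patterns at $0$ agree. For $d'=\pm d$, the identity $2e^{-4id'}\cos4d=1+e^{-8id'}$ gives
$$X_{d'}=e^{13id'}\big(\xi^2+\xi^{-2}-1-e^{-8id'}\big)\big(\eta^3+\eta^2(\xi+\xi^{-1})\big).$$
The polynomial $Y_{d'}$ is the same product with the last factor conjugated. So the patterns at $\pm d$ agree as well.

The joint support is centrally symmetric, and it lies neither on a circle nor on two parallel lines. The supports of $x$ and $y$ differ, which excludes type 3. Hence this pair is not listed in Theorem 1.

Multiplying both images by $e^{-id_0|n|^2}$ moves the example to $\{d_0-d,d_0,d_0+d\}$. So the classification fails for every equally spaced triple, and therefore for every set of two values.

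## 6 Conclusion

Five admissible quadratic phase patterns carry the same information about a finitely supported image as all such patterns together. What they leave undetermined is a twin image on a circle, a product on two parallel lines, or a twelve-pixel vortex. Two patterns already determine every image of size at least $3\times3$ without zero pixels.

For equally spaced values of $d$, the least number of patterns for which the classification holds is four or five. It is exactly four among pairs whose joint support has a centrally symmetric convex hull. We have not decided whether four always suffice, nor whether three unequally spaced values can suffice.
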